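# The Minimax Learning Error of Privacy-Preserving Quantized Federated Learning over Noisy Links

Claude

*Autonomous unpublished manuscript*

**Abstract.** Devices in federated learning (FL) differ in privacy budget, quantization resolution and link noise. For such networks and smooth strongly convex losses, Nguyen et al. proved a learning error bound that grows linearly with the number of rounds $T$. We keep their network model, drop two of their five assumptions, and give an algorithm whose error vanishes, together with a lower bound for all protocols in the model. Both bounds are expressed through an explicit effective signal-to-noise ratio (SNR) for each device. After a burn-in, and under a mild condition on the links, they match up to universal constants for arbitrary heterogeneous budgets. In high dimension with large budgets, their ratio tends to one. For every fixed network the optimal error has order $T^{-1/2}$, even without privacy. The proofs rest on an unbiased private quantizer and on a Fisher information inequality for rare, large gradients.

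## I. Introduction

In FL, a fusion center (FC) trains a model from updates that devices compute on their own data. An update is randomized to protect the data, quantized to the resolution of the device, and corrupted by the link. The strength of each effect varies between devices.

Nguyen et al. [1] studied the three effects together. Their main theorem treats smooth strongly convex losses with stochastic gradients of bounded variance. With two further assumptions on clipping and bias, it states that, for $t\ge t_0$,

$$\mathbb E\|\mathbf w^t-\mathbf w^\star\|^2\le \frac{t_0}{t}\,\mathbb E\|\mathbf w^{t_0}-\mathbf w^\star\|^2+\frac{k_1}{t}+\frac{k_2}{t^3}+(t-4)\Delta, \tag{1}$$

where $t_0,k_1,k_2$ and $\Delta>0$ do not depend on $t$. The right side diverges. No analysis of their algorithm can give a vanishing error, because each round adds link noise of fixed variance to the model. We therefore ask for the smallest error that any algorithm can reach in this network.

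### A. Related Works

Acharya et al. [2] obtained tight or nearly tight rates of order $1/T$ for strongly convex optimization under either local differential privacy (DP) with $\epsilon\le1$ or a bit constraint. They require almost surely bounded gradients. Bounded inputs are also assumed in work on joint privacy and compression [3]–[5] and on mean estimation with heterogeneous budgets [6]. A recent FL bound with heterogeneous budgets retains a non-vanishing term [7]. Jha et al. [8] studied convex optimization over a power-constrained Gaussian channel, and Kim [9] proved lower bounds for bit-constrained optimization with Gaussian gradient noise.

Under a variance bound alone, Duchi et al. [10] showed that locally private scalar mean estimation from $n$ samples has squared error of order $(n\epsilon^2)^{-1/2}$ for $\epsilon\le1$. Lau and Scarlett [11] settled the scalar problem with noiseless one-bit messages. To our knowledge, matching bounds under joint privacy, quantization and link constraints were not known in this setting, and neither was the leading constant.

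We borrow several ideas. Separate quantization of norm and direction, with geometric scales for the norm, is used in [12]. Randomized response over a rotationally symmetric random codebook appears in [4]. Hard instances with rare large values are used in [10]. Combining per-message Fisher information bounds with the van Trees inequality follows [13], [14]. The factor $1-e^{-2x}$ below is familiar from the Gaussian CEO problem [15].

### B. Summary of Contributions

- We replace (1) by a vanishing bound that holds for all parameters and needs no assumption on clipping or bias. Each message is DP with respect to the whole local input.
- We prove a lower bound for all protocols in the model, including those that protect only one sample at a time. Under a mild link condition, the bounds match up to universal constants for all privacy budgets (Theorem 1).
- We find the exact leading constant in high dimension with large budgets (Theorem 2). It identifies the objective that cluster sizes should maximize.

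Section II treats a single device, and Section III gives the network model and the algorithm. Section IV states the theorems, Section V evaluates them, and Section VI concludes. Proofs are in the appendices.

*Notation:* $\|\cdot\|$ is the Euclidean norm, and information is measured in nats. The symbols $\lesssim,\gtrsim,\asymp$ hide universal constants. We write $\psi(x)=1-e^{-2x}$. This function is concave and increasing, with $\min\{1,x\}/2\le\psi(x)\le\min\{1,2x\}$ for $x\ge0$.

## II. Differentially Private Stochastic Quantization over a Noisy Link

### A. Differential Privacy and Link Parameters

**Definition 1.** A randomized map $\mathsf M$ is *$\epsilon$-DP* if $\Pr[\mathsf M(a)\in\mathcal S]\le e^\epsilon\Pr[\mathsf M(a')\in\mathcal S]$ for all neighboring inputs $a,a'$, all sets $\mathcal S$, and every value of the public randomness. It is *fully $\epsilon$-DP* if this holds for all pairs of inputs. We allow $\epsilon\in(0,\infty]$, where $\epsilon=\infty$ imposes no constraint.

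As in [1], a $b$-bit device sends a word in $\mathcal A_b^d$, where $\mathcal A_b$ consists of $2^b$ equally spaced levels from $-C$ to $C$. The link adds independent $\mathcal N(\mathbf 0,\sigma^2\mathbf I)$ noise, with $\sigma>0$. Put $s=C^2/\sigma^2$. Let $\Gamma$ be the capacity of one coordinate of this link, and let $\Gamma_0=\ln\frac{2}{1+e^{-s/2}}$ be the cutoff rate for inputs $\pm C$. The standard capacity bounds and the concavity of $\Gamma_0$ in $s$ give

$$\min\{1,s\}/5\le\Gamma_0\le\Gamma\le s/2 . \tag{2}$$

For $\delta>0$, define the *effective SNR*

$$\theta(\delta)=\psi\Big(\min\Big\{\Gamma,\frac{\ln(1+\delta\chi)}{d}\Big\}\Big),\qquad \chi=\min\{1,\epsilon^2\}\min\{e^\epsilon,e^{4ds}-1\}. \tag{3}$$

Define $\chi'\le\chi$ and $\theta'\le\theta$ by replacing $4s$ with $\Gamma_0$ in (3). Both $\theta$ and $\theta'$ are concave and nondecreasing in $\delta$, and vanish at $0$.

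### B. Differentially Private Stochastic Quantization

Fix a radius $r$, a ratio $\varrho>1$, and integers $J\ge1$ and $n\ge2$. Put $a_j=r\varrho^{\,j-J}$ for $1\le j\le J$, and $Q=Jn$. Let $\mathbf u_1,\dots,\mathbf u_n$ be public, independent, uniform unit vectors. For a unit vector $\mathbf e$, put $\rho_n=\mathbb E\max_k\langle\mathbf u_k,\mathbf e\rangle$. An input with $\|\mathbf x\|\le r$ is processed in four steps.

1. *Norm.* If $\|\mathbf x\|\ge a_1$, set $\mathbf e=\mathbf x/\|\mathbf x\|$ and round $\|\mathbf x\|$ without bias to an adjacent level $a_j$. Otherwise set $j=1$ and $\mathbf e=\pm\mathbf x/\|\mathbf x\|$ with probabilities $(1\pm\|\mathbf x\|/a_1)/2$. For $\mathbf x=\mathbf 0$, read $\mathbf x/\|\mathbf x\|$ as any fixed unit vector.
2. *Direction.* Let $k$ be the first maximizer of $\langle\mathbf u_k,\mathbf e\rangle$.
3. *Randomized response.* Keep the label $(j,k)$ with probability $\lambda_1=(e^\epsilon-1)/(e^\epsilon+Q-1)$. Otherwise draw it uniformly from all $Q$ labels.
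4. *Coding.* Send the codeword of the label. The codewords are either public and i.i.d. in $\mathcal A_b^d$ or, for $Q=2$, equal to $\pm(C,\dots,C)$. The FC finds the maximum likelihood label $(\hat j,\hat k)$, breaking ties uniformly.

Step 3 makes the word fully $\epsilon$-DP. Let $P_e$ be the decoding error probability, averaged over the code. By symmetry, Step 4 keeps the label with probability $\lambda_2=1-QP_e/(Q-1)$ and otherwise makes it uniform. With $\lambda=\lambda_1\lambda_2$, the FC outputs

$$\hat{\mathbf x}=\frac{a_{\hat j}\mathbf u_{\hat k}}{\lambda\rho_n}.$$

### C. Quantization Distortion Analysis

Step 1 gives $\mathbb E[a_j\mathbf e]=\mathbf x$ and $a_j^2\le\varrho^2\|\mathbf x\|^2+a_1^2$. Orthogonal invariance gives $\mathbb E[\mathbf u_k\mid j,\mathbf e]=\rho_n\mathbf e$, and a uniform label contributes mean zero. Hence

$$\mathbb E\hat{\mathbf x}=\mathbf x,\qquad \mathbb E\|\hat{\mathbf x}\|^2\le\frac1{\lambda^2\rho_n^2}\Big(\varrho^2\|\mathbf x\|^2+a_1^2+\frac{(1-\lambda)r^2}{J(1-\varrho^{-2})}\Big). \tag{4}$$

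We say that the quantizer has *quality $\phi$ at level $\delta$* if

$$\mathbb E\|\hat{\mathbf x}\|^2\le(\|\mathbf x\|^2+\delta r^2)/\phi\qquad\text{whenever }\|\mathbf x\|\le r.$$

**Lemma 1.** Let $0<\delta\le1$.

(a) The parameters can be chosen to give quality $\phi\gtrsim\theta'(\delta)$ at level $\delta$.

(b) For all $b,s$ and $\tau\in(0,1)$, there is $K=K(b,s,\tau)$ such that quality $(1-\tau)\theta(\delta)$ is attainable at level $\delta$ whenever $d\ge K\ln(e/\delta)$ and $\delta e^\epsilon\ge K$.

Appendix A gives the proof. The next lemma, proved in Appendix B, shows that the same function limits every private encoder.

**Lemma 2.** Let $0<p\le1/16$, $\mathbf m\in\mathbb R^d$ and $\varsigma>0$. For $l=1,\dots,L$, let $\mathbf X_l=\xi_l(\mathbf m+\varsigma\mathbf Z_l)$, where all $\xi_l\sim\mathrm{Bernoulli}(p/L)$ and $\mathbf Z_l\sim\mathcal N(\mathbf 0,\mathbf I)$ are independent. Encode $(\mathbf X_1,\dots,\mathbf X_L)$ into $\mathcal A_b^d$ by any map that is $\epsilon$-DP under replacement of one entry. Then the link output $\mathbf Y$ satisfies

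$$\mathbb E\Big\|\mathbb E\Big[\sum_l\xi_l\mathbf Z_l\,\Big|\,\mathbf Y\Big]\Big\|^2\le\frac{p\,d\,\theta(4p)}{(1-\sqrt{2p})^2}.$$

*Remark 1.* The privacy inequality in [1] is verified only for two inputs in the same quantization cell. For $b\ge2$, inputs in different cells have different output supports, so no finite $\epsilon$ covers them. The guarantee above holds for all pairs of inputs.

## III. Network Model and Privacy-Preserving Quantized FL Algorithm

### A. Network Model

The devices form groups $\mathcal G_1,\dots,\mathcal G_M$ of sizes $g_m$. Device $i\in\mathcal G_m$ has resolution $b_m$, budget $\epsilon_i$ per round, and noise variance $\sigma_i^2$. Its parameters from Section II carry the subscript $i$.

In each round, a uniformly random cluster of $c_m$ devices is drawn from each group, independently of everything else. Put $N=\sum_mc_m$, and $\pi_i=c_m/g_m$ for $i\in\mathcal G_m$. The FC seeks the minimizer $\mathbf w^\star$ of a loss $f:\mathbb R^d\to\mathbb R$. It knows a point $\mathbf w^0$ and a radius $R>0$ with $\|\mathbf w^0-\mathbf w^\star\|\le R$.

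Each selected device draws $L$ fresh independent *samples*. A sample is one mini-batch, viewed as a stochastic gradient map $\widetilde\nabla f_i(\cdot)$. The history $\mathcal H_t$ consists of the public randomness, the clusters up to round $t$, and all earlier link outputs.

In a *protocol*, each selected device sends a word that is a randomized function of $\mathcal H_t$ and its $L$ samples. For every history, this function must be $\epsilon_i$-DP under replacement of one sample. After $T$ rounds, the FC returns any function $\mathbf w^T$ of the transcript.

As in [1], devices keep no private state between rounds. Local gradient steps and adaptive quantizers are allowed. In particular, the algorithm of [1] is a protocol when all $\epsilon_i=\infty$.

### B. Privacy-Preserving Quantized FL Algorithm

**Algorithm 1.** For $t=0,\dots,T-1$:

1. The FC sends $\mathbf w^t$ to the set $\mathcal C_t$ of selected devices.
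2. Each $i\in\mathcal C_t$ averages its $L$ stochastic gradients at $\mathbf w^t$. It projects the average onto the ball of radius $r$ about $\mathbf 0$, obtaining $\mathbf x_i$.
3. It sends $\mathbf x_i$ with the quantizer of Section II-B, using fresh independent randomness. The FC decodes $\hat{\mathbf x}_i$.
4. The FC forms $\hat{\mathbf g}=\sum_{i\in\mathcal C_t}\omega_i\hat{\mathbf x}_i$. The next model $\mathbf w^{t+1}$ is the projection of $\mathbf w^t-\eta_t\hat{\mathbf g}$ onto the ball of radius $R$ about $\mathbf w^0$.

Every message is fully $\epsilon_i$-DP. Lemma 3 specifies $r$ and $\eta_t$.

### C. Fusion Weight Design

Suppose device $i$ has quality $\phi_i$. Following the Cauchy–Schwarz argument of [1], we minimize $\sum_i\pi_i\omega_i^2/\phi_i$ subject to $\sum_i\pi_i\omega_i=1$. The minimizer and the minimum are

$$\omega_i=A\phi_i,\qquad A=\Big(\sum_i\pi_i\phi_i\Big)^{-1}. \tag{5}$$

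## IV. Convergence Analysis and Cluster Sizes Optimization

### A. Learning Error Bound Analysis

We use the first three assumptions of [1]. The first two are needed only for the global loss.

**Assumption 1.** The gradient $\nabla f$ is $\gamma$-Lipschitz.

**Assumption 2.** The loss $f$ is $\mu$-strongly convex.

**Assumption 3.** For all $i$ and $\mathbf w$, $\mathbb E\widetilde\nabla f_i(\mathbf w)=\nabla f(\mathbf w)$ and $\mathbb E\|\widetilde\nabla f_i(\mathbf w)-\nabla f(\mathbf w)\|^2\le\zeta$.

The positive constants $\mu,\gamma,\zeta$ are known. Put $\kappa=\gamma/\mu$ and $v=\zeta/(\mu^2L)$. The minimax learning error is

$$\mathcal E_T=\inf_{\text{protocols}}\ \sup\ \mathbb E\|\mathbf w^T-\mathbf w^\star\|^2,$$

where the supremum is over all instances that satisfy Assumptions 1–3 and $\|\mathbf w^0-\mathbf w^\star\|\le R$.

Let $\Theta=\sum_i\pi_i\theta_i$ and $\Theta'=\sum_i\pi_i\theta_i'$. Define $\delta_T\le\delta_T'$ as the unique solutions of

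$$T\delta_T\,\Theta(\delta_T)=1,\qquad T\delta_T'\,\Theta'(\delta_T')=1. \tag{6}$$

The next two lemmas are proved in Appendices C and D.

**Lemma 3.** Let $0<\tau\le1/2$, $0<\delta\le1$ and $r=2\gamma R+(\mu/\tau)\sqrt{v/\delta}$. Suppose device $i$ has quality $\phi_i$ at level $\tau^3\delta$, and that $A\le\Lambda T\delta$ in (5) for some $\Lambda\ge1$. Put

$$H=\kappa(3+A),\qquad V=A\big((1+2\tau)v+\kappa^2R^2\delta\big),\qquad z_0=\max\{R^2,v\delta\},$$

$$\eta_t=\frac{(1-\tau)z_t}{\mu(Hz_t+V)},\qquad z_{t+1}=\max\Big\{v\delta,\ z_t-\frac{(1-\tau)^2z_t^2}{Hz_t+V}\Big\}.$$

Then Algorithm 1 satisfies

$$\mathbb E\|\mathbf w^T-\mathbf w^\star\|^2\le\frac{\Lambda(1+2\tau)}{(1-\tau)^3}\,v\delta+66\Big(\frac{\Lambda\kappa R\delta}{\tau}\Big)^2+R^2e^{-\tau T/(24\kappa)}. \tag{7}$$

**Lemma 4.** For all $0<p\le1/16$ and $0<\tau<1$,

$$\frac1{\mathcal E_T}\le\frac{T\,\Theta(4p)}{(1-\tau)(1-\sqrt{2p})^2\,v}+\frac{10}{\min\{R^2,\tau pv\}}. \tag{8}$$

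These lemmas yield the two main results, which are proved in Appendix E.

**Theorem 1.** For every network and every $T\ge1$,

$$\min\{R^2,v,v\delta_T\}\ \lesssim\ \mathcal E_T\ \lesssim\ v\delta_T'+(\kappa R\delta_T')^2+R^2e^{-T/(48\kappa)}. \tag{9}$$

Algorithm 1 attains the upper bound if $\delta_T'\le1$, and returning $\mathbf w^0$ attains it otherwise. Moreover, $\delta_T'\asymp\delta_T$ if every device satisfies

$$d\,\Gamma_{0,i}\ge\min\{\epsilon_i,\,2\ln(2NT)\}\quad\text{or}\quad\min\{\epsilon_i,ds_i\}\le1. \tag{10}$$

If, in addition, $\delta_T\le\min\{R^2/v,\ v/(\kappa R)^2\}$ and $T\ge48\kappa\ln\frac{R^2}{v\delta_T}$, then

$$\mathcal E_T\asymp\frac{\zeta}{\mu^2L}\,\delta_T .$$

**Theorem 2.** Consider a sequence of problems with $\mu,\gamma,v,R$ fixed, in which the pairs $(b,s)$ of all devices lie in a fixed finite set. Suppose that

$$\delta_T\to0,\qquad \ln(1/\delta_T)=o(\min\{d,T\}),\qquad \delta_T\min_ie^{\epsilon_i}\to\infty.$$

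Then

$$\mathcal E_T=(1+o(1))\,\frac{\zeta}{\mu^2L}\,\delta_T,$$

and Algorithm 1 attains this error.

*Remark 2.* The lower bounds allow local gradient steps and protect one sample. Algorithm 1 takes no local steps and protects all $L$ samples together. Where the bounds match, neither difference changes the optimal error beyond the stated factor.

*Remark 3.* Condition (10) is mild. For the training experiments of [1], $d\Gamma_{0,i}>10^5$ and $2\ln(2NT)<12$. When (10) fails, (9) still holds, but we do not claim that its sides match up to universal constants. The extra logarithm in one-bit scalar estimation [11] indicates that some condition is needed.

### B. Cluster Sizes Optimization

By (6), $\delta_T\le\delta$ exactly when $\Theta(\delta)\ge1/(T\delta)$. Under the constraints of [1], with total bit budget $B$, the best cluster sizes for a target $\delta$ therefore solve the linear integer program

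$$\max_{\{c_m\}}\ \sum_{m=1}^M\frac{c_m}{g_m}\sum_{i\in\mathcal G_m}\theta_i(\delta)\quad\text{subject to}\quad\sum_mb_mc_m\le B,\quad\sum_mc_m=N,\quad1\le c_m\le g_m .$$

Bisection on $\delta$ then minimizes $\delta_T$. In the regimes of Theorems 1 and 2, this optimizes the minimax error itself, up to a constant and up to $1+o(1)$, respectively. The objective in [1] comes from an upper bound and does not involve the privacy budgets.

## V. Explicit Learning Rates

*Fixed network.* As $\delta\to0$, $\theta_i(\delta)\sim2\delta\chi_i/d$ and $\theta_i'(\delta)\sim2\delta\chi_i'/d$. Hence (9) gives, without condition (10),

$$0<\liminf_{T\to\infty}\sqrt T\,\mathcal E_T\le\limsup_{T\to\infty}\sqrt T\,\mathcal E_T<\infty .$$

This includes $\epsilon_i=\infty$. Under a variance bound alone, a bounded alphabet and any positive link noise already rule out the rate $1/T$.

*Strict privacy.* Suppose all $\epsilon_i\le1$. For $\delta\le1$, (2) and (3) give $\theta_i(\delta)\asymp\delta\epsilon_i^2\min\{1,ds_i\}/d$. After the burn-in of Theorem 1,

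$$\mathcal E_T\asymp\frac{\zeta}{\mu^2L}\sqrt{\frac{d}{T\sum_i\pi_i\epsilon_i^2\min\{1,ds_i\}}}.$$

*Intermediate budgets.* Under the hypotheses of Theorem 2 with a common budget $\epsilon=o(d)$, equation (6) becomes

$$2NT\delta_T\big(\epsilon-\ln(1/\delta_T)\big)\sim d.$$

Thus reaching error $v\delta$ reduces the usable budget by $\ln(1/\delta)$.

*Budgets per coordinate.* Write $\epsilon_i=d\epsilon_{1,i}$, as in [1]. Let $d,T\to\infty$ with $\ln T=o(d)$, keeping the $\epsilon_{1,i}$ and all other parameters fixed. Since $\Gamma_i<4s_i$, we have $\theta_i(\delta)\to\psi(\min\{\epsilon_{1,i},\Gamma_i\})$ uniformly for $1/(NT)\le\delta\le1$. So $\delta_T$ has order $1/T$, and Theorem 2 gives

$$\mathcal E_T\sim\frac{\zeta}{\mu^2LT\sum_i\pi_i\big(1-e^{-2\min\{\epsilon_{1,i},\Gamma_i\}}\big)}.$$

## VI. Conclusion

The effective SNR (3) and the equation (6) determine the minimax learning error of private quantized FL over noisy links. They give it up to constants in the regime of Theorem 1, and asymptotically exactly in that of Theorem 2. The algorithm uses public randomness and, for large budgets, exponentially large codebooks. An efficient construction with the same constant remains open. So do the exact constant for small budgets and a tight formula when (10) fails.

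## Appendix A: Proof of Lemma 1

**Direction codebook.** We first show that

$$\rho_n^2\gtrsim\min\{1,\tfrac{\ln n}{d}\},\qquad\text{and}\qquad\rho_n^2\ge(1-o(1))\,\psi(\tfrac{\ln n}d)\ \text{ as }\min\{n,d\}\to\infty. \tag{11}$$

Let $U_k=\langle\mathbf u_k,\mathbf e\rangle$. For $d\ge3$, its density is $C_d(1-x^2)^{(d-3)/2}$ with $C_d\gtrsim\sqrt d$. Define $t>0$ by $t^2=\psi(d^{-1}\ln(n/\ln n))$. Then $(1-t^2)^{d/2}=(\ln n)/n$, and $t\sqrt d\to\infty$ as $\min\{n,d\}\to\infty$.

Integrating the density over $[t-d^{-1/2},t]$ gives $\Pr[U_k\ge t-d^{-1/2}]\gtrsim(\ln n)/n$. So $\max_kU_k\ge t-d^{-1/2}$ with probability $1-o(1)$. The negative part of the maximum has mean at most $\mathbb E|U_1|\le d^{-1/2}$. Thus $\rho_n\ge(1-o(1))t$, and concavity of $\psi$ gives the second claim.

This also proves the first claim when $\min\{n,d\}$ exceeds a universal constant. Otherwise $\min\{1,(\ln n)/d\}\lesssim1/d$. Hölder's inequality with $\mathbb EU_1^2=1/d$ and $\mathbb EU_1^4\le3/d^2$ then gives

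$$\rho_n\ge\rho_2=\tfrac12\mathbb E|U_1-U_2|\ge\tfrac12\mathbb E|U_1|\ge(12d)^{-1/2}.$$

**Part (a).** Let $h=\min\{\epsilon,d\Gamma_0\}$. Then $\chi'\le e^h$ and $\theta'(\delta)\le2\delta\chi'/d$.

Suppose $h\le8$. Take $J=1$, $n=2$ and the antipodal code. Then $\lambda_1=\tanh(\epsilon/2)$ and $\lambda_2=\Pr[|\mathcal N(0,1)|\le\sqrt{ds}]$. The factor $\min\{e^\epsilon,e^{d\Gamma_0}-1\}$ is at most $e^8$, and by (2) it is at most $ds$ when $ds\le1$. Hence

$$\lambda^2\gtrsim\min\{1,\epsilon^2\}\min\{1,ds\}\gtrsim\chi',\qquad\mathbb E\|\hat{\mathbf x}\|^2=\frac{r^2}{\lambda^2\rho_2^2}\lesssim\frac{dr^2}{\chi'}\le\frac{2\delta r^2}{\theta'(\delta)}.$$

Suppose $h>8$. Put $\delta_1=\max\{\delta,e^{-h}\}$ and choose

$$\varrho=2,\qquad J=1+\lceil\log_4(1/\delta_1)\rceil,\qquad n=\max\{2,\lfloor(\delta_1e^h)^{1/2}\rfloor\}.$$

Then $a_1^2\le\delta_1r^2$, $J\le2+h$ and $n\le\min\{e^{h/2},2\delta_1e^h\}$. Draw the codewords uniformly from $\{\pm C\}^d$. The union and Bhattacharyya bounds give $P_e\le(Q-1)e^{-d\Gamma_0}$. Also $1-\lambda_1\le Qe^{-\epsilon}$. Therefore

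$$1-\lambda\le2Jne^{-h}\le\min\{1/2,\ 4J\delta_1\},$$

and (4) gives $\mathbb E\|\hat{\mathbf x}\|^2\lesssim(\|\mathbf x\|^2+\delta_1r^2)/\rho_n^2$.

It now suffices to show $\rho_n^2\gtrsim\theta'(\delta)\delta_1/\delta$. If $\delta_1=\delta$, this follows from (11) and $\ln n\gtrsim\ln(1+\delta e^h)$. Otherwise $\theta'(\delta)\delta_1/\delta\le2/d\lesssim\rho_n^2$.

**Part (b).** Fix $\iota\in(0,1)$. Asymptotic notation refers to $K\to\infty$ with $\iota,b,s$ fixed. Put

$$h=\min\{d\Gamma,\ln(1+\delta e^\epsilon)\},\qquad n=\lfloor e^{(1-\iota)h}\rfloor,\qquad\varrho=1+\iota,$$

and take the least $J$ with $a_1^2\le\delta r^2$. Then $h\to\infty$ and $J=O(\ln(e/\delta))$, so $J=o(d)$ and $J\delta=O(1)$. Moreover,

$$1-\lambda_1\le Jne^{-\epsilon}\le Je^{-\iota h}(e^{-\epsilon}+\delta)=o(J\delta).$$

Draw the code symbols independently from a capacity-achieving distribution. Eventually $\ln Q\le(1-\iota/2)d\Gamma$. The random coding exponent is positive at every rate below capacity [16], so $P_e\le e^{-cd}=o(\delta)$ for some $c=c(\iota,b,s)>0$. Thus $1-\lambda=o(J\delta)=o(1)$.

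By (11), concavity and $\chi\le e^\epsilon$, we have $\rho_n^2\ge(1-\iota-o(1))\theta(\delta)$. Substituting in (4) gives quality $(1-\iota-o(1))(1+\iota)^{-2}\theta(\delta)$. Choose $\iota$ small and then $K$ large. ∎

## Appendix B: Proof of Lemma 2

**Step 1: Divergence between outputs.** Let $\mathsf D(G\|G')=\int(G-G')^2/G'$, which is jointly convex. Let $\chi^{(k)}$ be $\chi$ with $k\epsilon$ in place of $\epsilon$. We claim that two inputs differing in at most $k$ entries give link output densities with

$$\mathsf D(G\|G')\le\chi^{(k)}. \tag{12}$$

The two word distributions $W,W'$ have ratio in $[e^{-k\epsilon},e^{k\epsilon}]$, and so do $G,G'$. A random variable with mean one in this interval has variance at most

$$(e^{k\epsilon}-1)(1-e^{-k\epsilon})\le e^{k\epsilon}\min\{1,k^2\epsilon^2\}.$$

Next, put $a=1/(1+e^{k\epsilon})$. The equations $W=(1-a)W_1+aW_2$ and $W'=aW_1+(1-a)W_2$ define probability distributions $W_1,W_2$. This is the standard reduction to randomized response [17]. Their output densities $F_1,F_2$ are Gaussian mixtures with means in $[-C,C]^d$. By joint convexity, their divergence in either order is at most $e^{4ds}-1$. Convexity of $1/x$ gives

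$$\mathsf D(G\|G')=(1-2a)^2\int\frac{(F_1-F_2)^2}{aF_1+(1-a)F_2}\le\min\{1,k^2\epsilon^2\}(e^{4ds}-1).$$

The two bounds prove (12).

**Step 2: Exactly $k$ nonzero samples.** Let $\Omega_k=\{\sum_l\xi_l=k\}$ and $p_k=\Pr[\Omega_k]\le p^k/k!$. Fix $1\le k\le L$. Given $\Omega_k$, the vector $\mathbf Z=k^{-1/2}\sum_l\xi_l\mathbf Z_l$ is standard Gaussian. We show that

$$\Phi_k:=\mathbb E\big\|\mathbb E[\mathbf 1_{\Omega_k}\mathbf Z\mid\mathbf Y]\big\|^2\le p_k\,d\,\psi\Big(\min\Big\{\Gamma,\frac{\ln(1+4p_k\chi^{(k)})}d\Big\}\Big). \tag{13}$$

Let $P$ be the density of $\mathbf Y$, and let $G_\varnothing$ be its density given $\Omega_0$. Let $G_{\mathbf z}$ be its density given $\Omega_k$ and $\mathbf Z=\mathbf z$. Then $P\ge(1-p)G_\varnothing\ge G_\varnothing/2$. By (12) and convexity, $\mathsf D(G_{\mathbf z}\|G_\varnothing)\le\chi^{(k)}$.

For the rest of this step, expectations and mutual informations are conditional on $\Omega_k$. Put

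$$\bar G=\mathbb EG_{\mathbf Z},\qquad\alpha=p_k\bar G/P\in[0,1],\qquad\hat{\mathbf z}(\mathbf y)=\mathbb E[\mathbf ZG_{\mathbf Z}(\mathbf y)]/\bar G(\mathbf y).$$

Bayes' rule gives

$$\Phi_k=p_k^2\int\frac{\|\mathbb E[\mathbf ZG_{\mathbf Z}]\|^2}{P}=p_k\int\alpha\,\bar G\,\|\hat{\mathbf z}\|^2. \tag{14}$$

Let $\widetilde{\mathbf Y}$ equal $\mathbf Y$ with probability $\alpha(\mathbf Y)$, and an erasure symbol $*$ otherwise. When it is not erased, $\mathbb E[\mathbf Z\mid\widetilde{\mathbf Y}]=\hat{\mathbf z}(\mathbf Y)$. The Gaussian rate-distortion bound [18] states that

$$\mathbb E\|\mathbf Z-\mathbb E[\mathbf Z\mid\widetilde{\mathbf Y}]\|^2\ge d\,e^{-2I(\mathbf Z;\widetilde{\mathbf Y})/d}.$$

Together with (14), this gives

$$\Phi_k\le p_k\,\mathbb E\|\mathbb E[\mathbf Z\mid\widetilde{\mathbf Y}]\|^2\le p_k\,d\,\psi\big(I(\mathbf Z;\widetilde{\mathbf Y})/d\big). \tag{15}$$

Data processing gives $I(\mathbf Z;\widetilde{\mathbf Y})\le d\Gamma$, which is the first bound in (13). For the second, we distinguish two cases.

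If $\chi^{(k)}\ge1$, Jensen's inequality gives

$$e^{I(\mathbf Z;\widetilde{\mathbf Y})}\le\frac{\mathbb E\big[\Pr[*\mid\mathbf Z]^2\big]}{\Pr[*]}+\mathbb E\int\frac{\alpha G_{\mathbf Z}^2}{\bar G}\le1+p_k\,\mathbb E\int\frac{G_{\mathbf Z}^2}{P}\le1+2p_k(1+\chi^{(k)}).$$

The right side is at most $1+4p_k\chi^{(k)}$, and (15) applies.

If $\chi^{(k)}<1$, put $y=4p_k\chi^{(k)}\le1$. The coordinates of $\mathbf Z$ are centered and orthonormal, so Bessel's inequality gives $\|\mathbb E[\mathbf ZG_{\mathbf Z}]\|^2\le\mathbb E(G_{\mathbf Z}-G_\varnothing)^2$. By (14), $\Phi_k\le2p_k^2\chi^{(k)}=p_ky/2$. Finally,

$$y/2\le1-(1+y)^{-2}=\psi(\ln(1+y))\le d\,\psi(\ln(1+y)/d).$$

This proves (13).

**Step 3: Summation over $k$.** If $\epsilon\le1$, then $\chi^{(k)}\le k^2e^{k-1}\chi\le16^{k-1}\chi$. If $\epsilon>1$, then either $\chi^{(k)}=\chi$ or $\chi^{(k)}\le\chi^k$. In every case,

$$1+4p_k\chi^{(k)}\le(1+4p\chi)^k.$$

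By (13) and concavity, $\Phi_k\le k\,p_k\,d\,\theta(4p)$. Minkowski's inequality and $k^2/k!\le2^{k-1}$ now give

$$\Big(\mathbb E\Big\|\mathbb E\Big[\sum_l\xi_l\mathbf Z_l\Big|\mathbf Y\Big]\Big\|^2\Big)^{1/2}\le\sum_{k=1}^L\sqrt{k\Phi_k}\le\sqrt{p\,d\,\theta(4p)}\sum_{k\ge1}(2p)^{(k-1)/2}.$$

Summing the geometric series proves the lemma. ∎

## Appendix C: Proof of Lemma 3

Condition on $\mathbf w^t$. Write $\mathbf g=\nabla f(\mathbf w^t)$ and $D_t=\|\mathbf w^t-\mathbf w^\star\|^2$. Then $\|\mathbf g\|\le2\gamma R$. The average gradient at device $i$ is $\mathbf g+\mathbf n_i$, where $\mathbb E\mathbf n_i=\mathbf 0$ and $\mathbb E\|\mathbf n_i\|^2\le\mu^2v$.

Put $r_0=r-2\gamma R$. Since $(x-r_0)_+\le x^2/(4r_0)$,

$$\|\mathbb E\hat{\mathbf x}_i-\mathbf g\|\le\mathbb E(\|\mathbf n_i\|-r_0)_+\le\frac{\mu^2v}{4r_0}\le\tau\mu\sqrt{z_t}=:\beta .$$

As $\sum_i\pi_i\omega_i=1$, we also have $\|\mathbb E\hat{\mathbf g}-\mathbf g\|\le\beta$.

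Expand $\mathbb E\|\hat{\mathbf g}\|^2$ over pairs of devices. The diagonal terms sum to at most

$$A(\|\mathbf g\|^2+\mu^2v+\tau^3\delta r^2)\le A\|\mathbf g\|^2+\mu^2V,$$

because $\tau^3\delta r^2\le\gamma^2R^2\delta+2\tau\mu^2v$. Distinct devices $i,j$ have independent messages and are both selected with probability at most $\pi_i\pi_j$. So the other terms sum to at most $(\|\mathbf g\|+\beta)^2$. Hence

$$\mathbb E\|\hat{\mathbf g}\|^2\le(2+A)\|\mathbf g\|^2+2\beta^2+\mu^2V.$$

Assumptions 1 and 2 give $\|\mathbf g\|^2\le\gamma\langle\mathbf g,\mathbf w^t-\mathbf w^\star\rangle$ and $\langle\mathbf g,\mathbf w^t-\mathbf w^\star\rangle\ge\mu D_t$. Put $\alpha=\mu\eta_t\le1/H$, so that $\eta_t\gamma(2+A)\le1$. Projection does not increase the distance to $\mathbf w^\star$. Therefore

$$\mathbb E[D_{t+1}\mid\mathbf w^t]\le\big(1-2\alpha+\kappa(2+A)\alpha^2\big)D_t+2\alpha\tau\sqrt{z_tD_t}+\alpha^2(2\tau^2z_t+V).$$

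The coefficient of $D_t$ is nonnegative. If $\mathbb ED_t\le z_t$, Jensen's inequality gives

$$\mathbb ED_{t+1}\le z_t-2(1-\tau)\alpha z_t+\alpha^2(Hz_t+V)\le z_{t+1}.$$

By induction, $\mathbb ED_T\le z_T$.

The sequence $z_t$ is nonincreasing. Suppose $z_T>v\delta$. Then $z_0=R^2$, and the floor $v\delta$ is never reached. The function $F(z)=V/z-H\ln z$ is convex, so

$$F(z_{t+1})-F(z_t)\ge(z_t-z_{t+1})\frac{V+Hz_t}{z_t^2}=(1-\tau)^2.$$

Summing gives $V/z_T+H\ln(R^2/z_T)\ge(1-\tau)^3T+\tau T/4$. In all cases, then,

$$z_T\le\max\Big\{v\delta,\ \frac{V}{(1-\tau)^3T},\ R^2e^{-\tau T/(4H)}\Big\}. \tag{16}$$

The hypothesis on $A$ gives $V/T\le\Lambda((1+2\tau)v\delta+\kappa^2R^2\delta^2)$ and $H\le2\kappa\max\{3,\Lambda T\delta\}$. Since $e^{-x}\le x^{-2}$,

$$e^{-\tau T/(4H)}\le e^{-\tau T/(24\kappa)}+64(\Lambda\kappa\delta/\tau)^2 .$$

Substituting in (16) and using $\Lambda/(1-\tau)^3\le2\Lambda^2/\tau^2$ proves (7). ∎

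## Appendix D: Proof of Lemma 4

Translate so that $\mathbf w^0=\mathbf 0$. Put $q=p/L$ and $R_1^2=\min\{R^2,\tau pv\}$, and define $\varsigma>0$ by $(q\varsigma)^2=(1-\tau)pv/d$. For $\|\mathbf w^\star\|\le R_1$, give every device the instance

$$f(\mathbf w)=\frac\mu2\|\mathbf w-\mathbf w^\star\|^2,\qquad\widetilde\nabla f_i(\mathbf w)=\mu(\mathbf w-\mathbf X),\qquad\mathbf X=\xi\,(\mathbf w^\star/q+\varsigma\mathbf Z),$$

with independent $\xi\sim\mathrm{Bernoulli}(q)$ and $\mathbf Z\sim\mathcal N(\mathbf 0,\mathbf I)$. Then $\mathbb E\mathbf X=\mathbf w^\star$ and

$$\mu^2\,\mathbb E\|\mathbf X\|^2=\mu^2\big(\|\mathbf w^\star\|^2+d(q\varsigma)^2\big)/q\le\mu^2Lv=\zeta.$$

So Assumptions 1–3 hold. The score of one sample with respect to $\mathbf w^\star$ is $\xi\mathbf Z/(q\varsigma)$.

We follow the van Trees argument [14]. Draw the coordinates of $\mathbf w^\star$ independently with density $\ell^{-1}\cos^2(\pi x/(2\ell))$ on $[-\ell,\ell]$, where $\ell=R_1/\sqrt d$. The score $\mathbf S_0$ of this prior satisfies $\mathbb E\|\mathbf S_0\|^2=\pi^2d^2/R_1^2\le10d^2/R_1^2$.

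We may assume that $\mathbf w^T$ lies in the cube, since projecting onto it does not increase the error. Let $\mathbf S_{t,i}$ be the total score of the samples of device $i$ in round $t$, and let $\mathbf S=\sum_t\sum_{i\in\mathcal C_t}\mathbf S_{t,i}$. Integration by parts in $\mathbf w^\star$ gives

$$\mathbb E\langle\mathbf w^T-\mathbf w^\star,\mathbf S_0+\mathbf S\rangle=d.$$

Condition on $\mathbf w^\star$ and the transcript $\mathcal T$, and apply the Cauchy–Schwarz inequality. Since $\mathbb E[\mathbf S\mid\mathbf w^\star]=\mathbf 0$,

$$d^2\le\mathbb E\|\mathbf w^T-\mathbf w^\star\|^2\,\Big(\frac{10d^2}{R_1^2}+\mathbb E\big\|\mathbb E[\mathbf S\mid\mathbf w^\star,\mathcal T]\big\|^2\Big). \tag{17}$$

The samples of device $i$ in round $t$ affect the transcript only through its link output $\mathbf Y_{t,i}$. Thus

$$\mathbb E[\mathbf S_{t,i}\mid\mathbf w^\star,\mathcal T]=\mathbb E[\mathbf S_{t,i}\mid\mathbf w^\star,\mathcal H_t,\mathbf Y_{t,i}].$$

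Given $(\mathbf w^\star,\mathcal H_t)$, these vectors are centered and independent over $i\in\mathcal C_t$. They are therefore orthogonal across devices and rounds. Lemma 2, applied for each value of $(\mathbf w^\star,\mathcal H_t)$, gives

$$\mathbb E\big\|\mathbb E[\mathbf S\mid\mathbf w^\star,\mathcal T]\big\|^2\le\frac{T\,p\,d\,\Theta(4p)}{(1-\sqrt{2p})^2(q\varsigma)^2}=\frac{d^2\,T\,\Theta(4p)}{(1-\tau)(1-\sqrt{2p})^2v}.$$

The worst-case error is at least the average error under the prior, so (17) implies (8). ∎

## Appendix E: Proofs of Theorems 1 and 2

**Theorem 1.** For the lower bound, apply Lemma 4 with $\tau=1/2$ and $p=\min\{1,\delta_T\}/16$, and use $T\Theta(4p)\le1/\delta_T$.

For the upper bound, if $\delta_T'>1$, the error of $\mathbf w^0$ is at most $R^2\le(\kappa R\delta_T')^2$. Otherwise apply Lemma 3 with $\tau=1/2$ and $\delta=\delta_T'$. Lemma 1(a) and concavity give $\phi_i\gtrsim\theta_i'(\delta/8)\ge\theta_i'(\delta)/8$. Thus $A\lesssim T\delta$, so $\Lambda$ can be taken to be a universal constant. This proves (9).

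Now assume (10). We show that $\theta_i(\delta_T)\lesssim\theta_i'(\delta_T)$ for each device, omitting the subscript $i$. By concavity, this holds whenever $\chi\lesssim\chi'$. There are three cases.

- If $\min\{\epsilon,ds\}\le1$, then (2) gives $\chi\asymp\chi'\asymp\min\{1,\epsilon^2\}\min\{1,ds\}$.
- If $1<\epsilon\le d\Gamma_0$, then $\chi'\ge e^\epsilon-1\ge\chi/2$.
- Otherwise $\epsilon>d\Gamma_0\ge2\ln(2NT)$, so $\chi'=e^{d\Gamma_0}-1\ge e^{d\Gamma_0}/2$. Since $\Theta\le N$, we have $\delta_T\ge1/(NT)$, and hence $\delta_T\chi'\ge e^{d\Gamma_0/2}$. By (2), $\psi(\Gamma_0/2)\gtrsim\min\{1,s\}\ge\psi(\Gamma)$. So $\theta'(\delta_T)\gtrsim\psi(\Gamma)\ge\theta(\delta_T)$.

Thus $\Theta(\delta_T)\le c\,\Theta'(\delta_T)$ for a universal $c\ge1$. It follows that $Tc\delta_T\Theta'(c\delta_T)\ge1$, so $\delta_T'\le c\delta_T$. Under the last two conditions of the theorem, both sides of (9) have order $v\delta_T$. ∎

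**Theorem 2.** The hypotheses imply that eventually all $\epsilon_i\ge1$. They also imply that $\delta_Te^{\epsilon_i}$ and $\delta_T(e^{4ds_i}-1)$ tend to infinity uniformly in $i$. So $\min_i\delta_T\chi_i\to\infty$.

For each fixed $c>0$, the ratio $\ln(1+c\delta_T\chi_i)/\ln(1+\delta_T\chi_i)$ therefore tends to one uniformly in $i$. Concavity of $x\mapsto\psi(\min\{\Gamma_i,x\})$ then gives

$$T\delta_T\,\Theta(c\delta_T)\to1. \tag{18}$$

Fix $\tau\in(0,1/2]$. There are finitely many link types, so Lemma 1(b) eventually applies to all devices at level $\tau^3\delta_T$. By (18), Lemma 3 holds with $\delta=\delta_T$ and $\Lambda=(1+o(1))/(1-\tau)$. The last two terms of (7) are $o(\delta_T)$, because $\delta_T\to0$ and $\ln(1/\delta_T)=o(T)$. Hence

$$\limsup\frac{\mathcal E_T}{v\delta_T}\le\frac{1+2\tau}{(1-\tau)^4}.$$

Lemma 4 with $p=\delta_T/\tau^2$, together with (18), gives

$$\limsup\frac{v\delta_T}{\mathcal E_T}\le\frac1{1-\tau}+10\tau .$$

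Letting $\tau\to0$ proves the formula. Algorithm 1 attains it when $\tau$ tends to zero sufficiently slowly along the sequence. ∎

## References

[1] D. Q. Nguyen, M. Hashemi, E. Perrins, S. A. Vorobyov, D. J. Love, and T. Kim, "Privacy-preserving quantized federated learning with diverse precision," arXiv:2507.00920, 2025.

[2] J. Acharya, C. L. Canonne, P. Mayekar, and H. Tyagi, "Information-constrained optimization: Can adaptive processing of gradients help?" arXiv:2104.00979, 2021.

[3] W.-N. Chen, P. Kairouz, and A. Özgür, "Breaking the communication-privacy-accuracy trilemma," *NeurIPS*, 2020.

[4] B. Isik, W.-N. Chen, A. Özgür, T. Weissman, and A. No, "Exact optimality of communication-privacy-utility tradeoffs in distributed mean estimation," *NeurIPS*, 2023.

[5] A. Javanmard, D. P. Woodruff, and V. Mirrokni, "SSTQ: Privacy-preserving vector quantization via subsampled stochastic TurboQuant," arXiv:2608.05127, 2026.

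[6] M. Aliakbarpour, A. Fallah, S. Roy, and R. Stevens, "High-probability bounds for heterogeneous local differential privacy," arXiv:2510.11895, 2025.

[7] R. Xu, Y.-J. A. Zhang, and J. Huang, "Tackling privacy heterogeneity in differentially private federated learning," arXiv:2602.22633, 2026.

[8] S. K. Jha, P. Mayekar, and H. Tyagi, "Fundamental limits of over-the-air optimization: Are analog schemes optimal?" arXiv:2109.05222, 2021.

[9] M. Kim, "Information-theoretic lower bounds for bit-constrained stochastic optimization via a reduction to compressed Gaussian mean estimation," arXiv:2606.00703, 2026.

[10] J. C. Duchi, M. I. Jordan, and M. J. Wainwright, "Minimax optimal procedures for locally private estimation," *J. Amer. Statist. Assoc.*, 2018.

[11] I. Lau and J. Scarlett, "Order-optimal sequential 1-bit mean estimation in general tail regimes," arXiv:2604.07796, 2026.

[12] P. Mayekar and H. Tyagi, "RATQ: A universal fixed-length quantizer for stochastic optimization," *AISTATS*, 2020.

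[13] L. P. Barnes, Y. Han, and A. Özgür, "Lower bounds for learning distributions under communication constraints via Fisher information," *J. Mach. Learn. Res.*, 2020.

[14] R. D. Gill and B. Y. Levit, "Applications of the van Trees inequality: A Bayesian Cramér–Rao bound," *Bernoulli*, 1995.

[15] Y. Oohama, "The rate-distortion function for the quadratic Gaussian CEO problem," *IEEE Trans. Inf. Theory*, 1998.

[16] R. G. Gallager, *Information Theory and Reliable Communication*. Wiley, 1968, Chs. 5 and 7.

[17] P. Kairouz, S. Oh, and P. Viswanath, "The composition theorem for differential privacy," *ICML*, 2015.

[18] T. M. Cover and J. A. Thomas, *Elements of Information Theory*, 2nd ed. Wiley, 2006, Ch. 10.
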